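# A Slicing Proof of the Regret Bound for Graph-Kernel MAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the confidence and regret bounds for Grab-UCB, the graph-kernel bandit algorithm of Toni and Frossard. The proof tracks one Gaussian integral, which is never evaluated. Slicing it along the error of the optimistic parameter shows that regret makes it shrink. Slicing it along the coordinate axes shows that it cannot shrink much. This one identity replaces the dual-norm widths, the matrix determinant formula, the elliptical potential lemma and the determinant–trace inequality. It covers scalar and vector observations at once. The printed regret bound omits a factor $T$ inside a logarithm, and we show that it is false without that factor. We prove the corrected bound, with a slightly better constant.

## 1 Introduction

Many processes on large networks can be described by a polynomial in the graph Laplacian. An agent that places sources on such a network then has only a few coefficients to learn, although the number of placements is huge. Toni and Frossard [1] build on this observation in Grab-UCB, an optimistic multi-armed bandit (MAB) algorithm. Their main result is a confidence ellipsoid for the coefficients and the regret bound that follows from it. Their proof imports a self-normalized martingale inequality and two determinant lemmas from [2], and a regret inequality from [3].

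We consider how much of this machinery is needed. Known proofs first bound the regret by the width of the ellipsoid in the direction of the *action*, and then bound the sum of the widths. The key idea here is to look along the *error of the optimistic parameter*. This error is small on past observations, and on the new observation it is at least as large as the regret. The ellipsoid therefore becomes shorter in that direction and loses volume. No width has to be defined, and no matrix has to be inverted. For the probabilistic step we use the known likelihood-mixture argument [4–6], written in terms of the same volume.

Sec. 2 describes the problem and the algorithm. Sec. 3 gives the analysis, and Sec. 4 explains why the printed statement must be corrected. Related work is discussed in Sec. 5, and Sec. 6 concludes. Appendices A and B contain the complete proof.

## 2 Online Source Optimization Problem

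### 2.1 Problem Formulation

Let $L$ be the Laplacian of a weighted undirected graph on $N$ nodes, with eigenvalues $\lambda_1,\dots,\lambda_N\ge0$. The action set is $\mathcal A=\{h\in[0,1]^N:\|h\|_0\le T_0\}$. Given a mask $M\in\mathbb R^{m\times N}$ with $\|M\|_F^2\le Q$, put
$$Z(h)=[\,Mh,\ MLh,\ \dots,\ ML^{K-1}h\,]\in\mathbb R^{m\times K}.$$

At round $t$ the agent selects $h_t\in\mathcal A$ and observes
$$w_t=Z_t\alpha_*+\eta_t,\qquad Z_t=Z(h_t).$$
The unknown coefficients satisfy $\|\alpha_*\|\le S$, with $S>0$. For a filtration $(\mathcal F_t)$, the action $h_t$ is $\mathcal F_{t-1}$-measurable. The noise $\eta_t$ is $\mathcal F_t$-measurable and conditionally $R$-sub-Gaussian:
$$\mathbb E\big[e^{y^\top\eta_t}\mid\mathcal F_{t-1}\big]\le e^{R^2\|y\|^2/2}\qquad\text{for all }y\in\mathbb R^m. \tag{1}$$

The mean reward under coefficients $\alpha$ is $r(h,\alpha)=b^\top Z(h)\alpha$, for a known vector $b$ with $\|b\|\le1$. The lemmas of [1] concern scalar observations, that is, $m=1$ and $b=1$. The algorithm in [1] is described with the whole masked signal observed, that is, $m=N$. We treat both cases together.

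As in the regret inequality that [1] takes from [3], rewards are normalized so that $|r(h,\alpha_*)|\le1$ on $\mathcal A$. The regret is
$$R_T=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{h\in\mathcal A}r(h,\alpha_*)-r(h_t,\alpha_*)\in[0,2].$$

### 2.2 Graph-Kernel MAB Algorithm

Fix $\mu>0$ and $\delta\in(0,1)$. The regularized loss and its quadratic part are
$$J_t(\alpha)=\mu\|\alpha\|^2+\sum_{\tau<t}\|w_\tau-Z_\tau\alpha\|^2,\qquad q_t(u)=\mu\|u\|^2+\sum_{\tau<t}\|Z_\tau u\|^2 .$$
In the notation of [1], $q_t(u)=\|u\|_{V_t}^2$. Grab-UCB computes the minimizer $\hat\alpha_t$ of $J_t$ and selects
$$(h_t,\tilde\alpha_t)\in\operatorname*{arg\,max}_{h\in\mathcal A,\ \alpha\in E_t}r(h,\alpha),\qquad E_t=\{\alpha:q_t(\alpha-\hat\alpha_t)\le c_t^2\}, \tag{2}$$
with radius
$$c_t=R\sqrt{K\log(1+t\rho)+2\log(1/\delta)}+\mu^{1/2}S,\qquad \rho=\frac{dQT_0}{\mu}. \tag{3}$$

The graph enters through $d$. Two different quantities are identified with $d$ in [1], the first in the statements and the second in the proof of Lemma 1 there:
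$$d_1=\sum_{k=0}^{K-1}\sum_{l=1}^N\lambda_l^{k},\qquad d_2=\big\|[L^0,\dots,L^{K-1}]\big\|_F^2=\sum_{k=0}^{K-1}\sum_{l=1}^N\lambda_l^{2k}.$$
Here $0^0=1$. We cover both, assuming throughout that
$$\text{either } d=d_2 \text{ and } \mu>0 \text{ is arbitrary,}\qquad\text{or } d=d_1 \text{ and } \mu\le QT_0. \tag{4}$$
For a nonzero binary mask, the second case includes every $\mu\le1$, and so the value $\mu=0.01$ used in [1].

## 3 Grab-UCB: Proposed Analysis

For a positive definite quadratic form $q$ on $\mathbb R^K$, define its volume by
$$v(q)=\int_{\mathbb R^K}e^{-\pi q(u)}\,du .$$
We measure the volume lost before round $t$ by
$$g_t=2\log\frac{v(q_1)}{v(q_t)} .$$
Since $q_t\le q_{t+1}$, we have $0=g_1\le g_2\le\cdots$.

The following lemma contains all the geometry we need. Both parts come from writing a volume as base times height. The lemmas are proved in Appendix A.

**Lemma 1.** *Let $q\le q'$ be positive definite quadratic forms on $\mathbb R^K$, and let $e_0,\dots,e_{K-1}$ be the standard basis. Then*
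$$\text{(a)}\quad \frac{v(q)^2}{v(q')^2}\ge\frac{q'(z)}{q(z)}\ \text{ for all } z\ne0,\qquad\qquad\text{(b)}\quad \frac1{v(q)^2}\le\prod_{k=0}^{K-1}q(e_k).$$

Part (b) limits the total loss of volume.

**Lemma 2.** *For any actions in $\mathcal A$ and all $t\ge1$, we have $g_t\le K\log(1+t\rho)$.*

*Step 1: Coefficients estimation.* The estimation error can be large only if much volume has been lost.

**Lemma 3.** *For any strategy, with probability at least $1-\delta$, for all $t\ge1$,*
$$q_t(\alpha_*-\hat\alpha_t)\le R^2\big(g_t+2\log(1/\delta)\big)+\mu S^2\le c_t^2 .$$
*On this event, $\alpha_*\in E_t$ for all $t\ge1$.*

*Step 2: Action selection.* Regret forces a loss of volume. Applying Lemma 1(a) with $z=\tilde\alpha_t-\alpha_*$ gives the main result, which is derived in Appendix B.

**Theorem 1.** *With probability at least $1-\delta$, Grab-UCB satisfies $\alpha_*\in E_t$ for all $t\ge1$ and, for all $T\ge1$,*
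$$R_T\le 2\sqrt{(c_T^2+1)\,KT\log\big(1+(T+1)\rho\big)}\le 2(c_T+1)\sqrt{2KT\log\Big(1+\frac{T\,QT_0d}{\mu}\Big)}. \tag{5}$$

The right-hand side is the bound of [1] with the factor $T$ restored. The middle expression is smaller by a factor of at least $\sqrt2-o(1)$ as $T\to\infty$.

## 4 The Printed Statement: Necessary Corrections

Theorem 1 differs from the text of [1] in four places. The first is a misprint in the radius. The quantity under its square root is printed as $K\log(\mu+tdQT_0)+2\log(\mu^{-1/2}\delta)$, which is negative for small $\delta$. The preceding display in Appendix A of [1] gives $2\log(\mu^{-K/2}\delta^{-1})$ for the second term, and this yields (3).

The other three differences are forced by counterexamples. In each, the graph is a single edge of weight $\omega$, with $M=(1,0)$ and $b=Q=T_0=1$. There is no noise and $R=0$, so $c_t=\mu^{1/2}S$. We write $h^\circ=(1,0)^\top$.

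*The factor $T$.* The printed regret bound is
$$R_T\le2(c_T+1)\sqrt{2KT\log(1+\rho)}. \tag{6}$$
The factor is lost in Lemma 1 of [1], where a sum over rounds is bounded by a single term. It is present when that lemma is applied in Lemma 2 of [1].

To see that (6) is false, take $K=1$, so that $d_1=d_2=2$. Let $\alpha_*=-1$, $S=1$ and $\mu=T$. After $n<T$ plays of $h^\circ$, the right endpoint of $E_{n+1}$ is
$$-\frac n{T+n}+\sqrt{\frac T{T+n}}>-\frac12+\frac1{\sqrt2}>0,$$
so $h^\circ$ is played again. Hence $R_T=T$. The right-hand side of (6) is at most $4(\sqrt T+1)$, which is less than $T$ for $T\ge25$. Replacing $\rho$ by $f(T)\rho$ gives at most $4(\sqrt T+1)\sqrt{f(T)}$, so no factor $f(T)=o(T)$ repairs (6).

*The normalization of rewards.* This hypothesis is explicit in [3] and implicit in [1]. Without it, take $K=1$, $\alpha_*=-S$ and $\mu=S^{-2}$. The first action is $h^\circ$ and $R_1=S$. For large $S$ this exceeds $4\sqrt{2\log(1+2S^2)}$, the right-hand side of both (5) and (6).

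*The choice of $d$.* The choice $d=d_1$ cannot be allowed for all $\mu$. Take $K=2$, $\alpha_*=(0,-1/\omega)^\top$, $S=1/\omega$ and $\mu=\omega^2$. Then $Z(h)=\big(h(1),\ \omega h(1)-\omega h(2)\big)$, and the mean reward is $h(2)-h(1)\in[-1,1]$. The first action maximizes $\|Z(h)\|$, so it is $h^\circ$ and $R_1=2$. With $d_1=2+2\omega$, the bounds (5) and (6) at $T=1$ tend to $0$ as $\omega\to\infty$.

Inequality (6) does hold eventually on each fixed instance. Since $r$ is linear in $h$, ties in (2) can be broken in favor of binary actions. The nonzero values of $\Delta_t$ are then at least some $\Delta_{\min}>0$. On the event of Theorem 1, inequality (10) below gives
$$R_T\le\frac1{\Delta_{\min}}\sum_{t\le T}\Delta_t^2=O(\log^2T),$$
which implies (6) for all large $T$. This is the usual gap argument [2, 7]. We do not decide whether (6) holds at every horizon under an additional smallness assumption on $\mu$.

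## 5 Related Work

Earlier work bears on the proof in three ways.

1) *Confidence sets.* Abbasi-Yadkori, Pál and Szepesvári [2] prove a self-normalized inequality and then bound the noise and the regularization bias separately. Mixing the likelihood ratio, an idea going back to Robbins [4], avoids this split. This is done by Flynn et al. [5] and by Kirschner et al. [6], whose derivation is the shortest we know. The first inequality in Lemma 3 and its supermartingale are theirs; we only leave the integral unevaluated. Chen et al. [8] obtain self-normalized bounds by another route, through regret bounds for online regression.

2) *Potentials.* One has $v(q_t)^{-2}=\det V_t$, although we never use this. Thus $g_t$ is the familiar log-volume potential of Dani, Hayes and Kakade [7] and of [2, 3]. In determinant form, Lemma 1(b) is Hadamard's inequality. Lemma 1(a) is Lemma 12 of [2], which is used there, in addition to the elliptical potential lemma, to analyze rare policy switches. The use of a parameter difference that is small on past data and large on the new action also underlies the eluder dimension of Russo and Van Roy [9].

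3) *Alternative analyses.* Carpentier et al. [10] reprove the elliptical potential lemma from the inequalities of Weyl and von Neumann. Ruan et al. [11] extend it to updates of higher rank. Krishnamurthy [12] gives a short common analysis of optimistic algorithms, but takes concentration as a hypothesis and obtains gap-dependent bounds.

The shortest earlier route we know to (5) combines the ellipsoid of [6] with the regret argument of [2, 3]. It compares with ours as follows.

| Task | Route through [2, 3, 6] | This paper |
|---|---|---|
| Confidence set | Mixture, Ville's inequality, explicit Gaussian posterior | Mixture, Ville's inequality |
| Regret of one round | Dual norm of $V_t$, truncated width | No width is needed |
| Sum over rounds | Matrix determinant formula, elliptical potential lemma | Identity (7) |
| Size of the potential | Eigenvalues of $V_t$, trace, AM–GM inequality | Identity (7) again |
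| Vector observations | Higher-rank potential lemma | No change |

The saving is mainly in the deterministic half, where one integration along a line does the work of all the matrix lemmas. It also gives more. The trace estimate in [1] leads to $d_2$, whereas slicing justifies the printed constant $d_1$ when $\mu\le QT_0$.

## 6 Conclusions

We have proved the confidence and regret bounds for Grab-UCB from one slicing identity and one supermartingale, after correcting the printed statement where it fails. The proof charges regret directly to the loss of volume along the optimistic error. This removes the confidence widths from the analysis, together with the matrix algebra needed to sum them.

## Appendix A: Proof of Lemmas

**Proof of Lemma 1.** By homogeneity, assume $\|z\|=1$. For $u\perp z$, let $\bar q(u)=\min_s q(u+sz)$, attained at $s_u$. Then $q(u+sz)=\bar q(u)+q(z)(s-s_u)^2$. Integrating first over $s$ gives
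$$v(q)\sqrt{q(z)}=\int_{z^\perp}e^{-\pi\bar q(u)}\,du, \tag{7}$$
where the right-hand side equals $1$ if $K=1$.

Increasing $q$ can only decrease the right-hand side, which proves (a). For (b), take $z=e_{K-1}$. Since $\bar q\le q$ on $z^\perp$, identity (7) gives $v(q)\sqrt{q(e_{K-1})}\ge v(q|_{z^\perp})$. Induction on $K$ finishes the proof. $\square$

**Proof of Lemma 2.** Let $\Lambda=\max(1,\lambda_1,\dots,\lambda_N)$ and $a=QT_0/\mu$, so that $\rho=ad$. We have $\|Z_\tau e_k\|^2=\|ML^kh_\tau\|^2\le QT_0\Lambda^{2k}$ and $v(q_1)=\mu^{-K/2}$. Lemma 1(b) therefore gives
$$e^{g_t}\le\prod_{k=0}^{K-1}\big(1+(t-1)a\Lambda^{2k}\big).$$

If $d=d_2$, then $\Lambda^{2k}\le d$, so each factor is at most $1+t\rho$. If $d=d_1$, then $a\ge1$ by (4), so the $k$-th factor is at most $ta\Lambda^{2k}$. The product is then at most $(ta\Lambda^{K-1})^K\le(t\rho)^K$, because $\Lambda^{K-1}\le d_1$. $\square$

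**Proof of Lemma 3.** The second inequality follows from Lemma 2 and (3). For the first, note that $\hat\alpha_t$ minimizes the quadratic function $J_t$, so
$$J_t(\alpha)=J_t(\hat\alpha_t)+q_t(\alpha-\hat\alpha_t). \tag{8}$$
If $R=0$, the noise vanishes almost surely, and (8) gives $q_t(\alpha_*-\hat\alpha_t)\le J_t(\alpha_*)\le\mu S^2$.

Let $R>0$. By (8), a translation and a rescaling,
$$I_t:=\int_{\mathbb R^K} e^{(J_t(\alpha_*)-J_t(\alpha))/(2R^2)}\,d\alpha=(2\pi R^2)^{K/2}\,v(q_t)\,e^{q_t(\alpha_*-\hat\alpha_t)/(2R^2)}. \tag{9}$$
Passing from $t$ to $t+1$ multiplies the integrand by $e^{(2y^\top\eta_t-\|y\|^2)/(2R^2)}$, where $y=Z_t(\alpha-\alpha_*)$ is $\mathcal F_{t-1}$-measurable. By (1), this factor has conditional mean at most $1$. Tonelli's theorem gives $\mathbb E[I_{t+1}\mid\mathcal F_{t-1}]\le I_t$.

Ville's inequality [13] states that a nonnegative supermartingale started at a constant $I_1>0$ satisfies $\sup_tI_t\le I_1/\delta$ with probability at least $1-\delta$. Since $\hat\alpha_1=0$, identity (9) turns $I_t\le I_1/\delta$ into
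$$q_t(\alpha_*-\hat\alpha_t)\le R^2\big(g_t+2\log(1/\delta)\big)+\mu\|\alpha_*\|^2,$$
and $\|\alpha_*\|\le S$. $\square$

## Appendix B: Regret Bound Derivation

**Proof of Theorem 1.** Work on the event of Lemma 3. Fix $t\le T$ and put $z=\tilde\alpha_t-\alpha_*$. Both $\tilde\alpha_t$ and $\alpha_*$ lie in $E_t$. The triangle inequality and the selection rule (2) therefore give
$$q_t(z)\le4c_t^2\le4c_T^2,\qquad \Delta_t\le r(h_t,\tilde\alpha_t)-r(h_t,\alpha_*)=b^\top Z_tz\le\|Z_tz\| .$$

If $\Delta_t>0$, then $z\ne0$. Apply Lemma 1(a), using $q_{t+1}(z)=q_t(z)+\|Z_tz\|^2$. Together with $\log(1+x)\ge x/(1+x)$ and $\Delta_t\le2$, it gives
$$g_{t+1}-g_t\ \ge\ \log\Big(1+\frac{\Delta_t^2}{4c_T^2}\Big)\ \ge\ \frac{\Delta_t^2}{4c_T^2+4}.$$
This also holds when $\Delta_t=0$, since $g_t$ is nondecreasing.

Summing over $t$ and using Lemma 2, we obtain
$$\frac{R_T^2}{T}\le\sum_{t=1}^T\Delta_t^2\le4(c_T^2+1)\,g_{T+1}\le4(c_T^2+1)\,K\log\big(1+(T+1)\rho\big). \tag{10}$$
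This is the first inequality in (5). The second follows from $c_T^2+1\le(c_T+1)^2$ and $1+(T+1)\rho\le(1+T\rho)^2$. $\square$
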